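\documentclass[10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\age}{\Delta}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Fb}{\bar F}
\newcommand{\cls}{\mathcal{C}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{A Tail--Memory Criterion for Bounded Worst-Case Age\\ in Multicast Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source multicasts status updates to $n$ nodes, hears their acknowledgements instantly, and may terminate an update to start a fresh one. For i.i.d.\ shifted exponential link delays, the average age of information is known to stay bounded as $n$ grows. We determine when this remains true for dependent delays. Over all networks with a given bound on the delay tail and a given bound on the channel memory, the smallest worst-case age has the same order in $n$ as
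\[
\int_0^1\min\Bigl\{M(u),\ \frac{Q(u)}{\sqrt{\max\{u,1/n\}}}\Bigr\}\,du,
\]
where $Q(u)$ is the upper $u$-quantile of the delay and $M(u)$ is the time needed for the memory to decay to $u$. In particular, under unrestricted dependence, bounded age can be guaranteed if and only if the square root of the delay tail is integrable. One deterministic stopping scheme, which knows only $n$ and a positive lower bound on the delays, attains this order for every tail and memory. The converse holds for independent links, even if the source knows all delays in advance. With non-summable memory and unbounded delays, no earliest $k$ scheme guarantees bounded age. If the source may share its transmitter among several updates, the criterion for bounded age is the same with $Q$ replaced by $\sqrt{Q}$.
\end{abstract}

\section{Introduction}

Vehicles, sensors and live media services often report one changing state to a large audience. Each receiver cares about its \emph{age of information}, the time since the newest update it holds was generated \cite{Kaul}. Multicast serves the whole audience with one transmission, but it also imposes one schedule on everyone. Time spent finishing an update for a slow receiver postpones the next update for all the others.

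Zhong, Soljanin and Yates \cite{Zhong} showed that this conflict need not worsen with the number of receivers $n$. In their \emph{earliest $k$} scheme, the source replaces an update once $k$ nodes have acknowledged it. For i.i.d.\ shifted exponential delays and a fixed ratio $k/n<1$, the average age converges to a constant. They also suggested that the tradeoff between the threshold and the age is governed by how heavy the tail of the delay is.

Bounded age has since been established for multihop networks \cite{Multihop} and multiple update streams \cite{Streams}, and the analysis has been extended to priority groups \cite{Priority} and deadlines \cite{Deadlines}. These works draw the delays afresh for every update. Rateless multicast over unequal memoryless erasure channels was formulated as a Markov decision process in \cite{Lin}, where the optimal policy becomes impractical for large $n$. Correlated service times \cite{Sun} and preemption under heavy tails \cite{Taming} have been studied for one receiver, and adversarial channels for a source that serves one user at a time \cite{Banerjee}. We know of no necessary and sufficient condition for the multicast age to stay bounded when delays are dependent.

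Fresh draws matter to the argument of \cite{Zhong}, because they give a node that missed one update the same chance as any other node to get the next. A receiver in a deep shadow or behind a congested link is likely to stay slow. In this work, we ask which combinations of delay tail and channel memory still allow an age that does not grow with $n$, and how long the source should wait in order to achieve it.

We answer both questions for the worst case over all networks that obey a given tail bound $\Fb$ and a given memory bound $\mu$, assuming instantaneous feedback and a known positive lower bound on the delays. Let $Q$ and $M$ be the inverses of $\Fb$ and $\mu$. Bounded age can be guaranteed if and only if
\begin{equation}
\int_0^1\min\Bigl\{M(u),\ \frac{Q(u)}{\sqrt u}\Bigr\}\,du<\infty. \label{eq:criterion}
\end{equation}
When the integral diverges, we find the order of growth in $n$. The two terms correspond to two ways of treating the slowest fraction $u$ of the nodes. The source can wait about $M(u)$ for their links to recover. Alternatively, it can send an update of duration $Q(u)$ once every $P$ time units. This adds about $Q(u)^2/P$ to the age of every node and leaves the slow nodes with age about $P$, and the two costs balance at $P=Q(u)/\sqrt u$. The tail therefore affects the growth of the age only when the memory is long.

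The optimal order is attained by a variant of earliest $k$ that uses no channel statistics. It counts only stale nodes, and the number of them that it is willing to abandon grows quadratically with the time spent on the update. Some of its ingredients are borrowed. The power-of-two pattern resembles the universal restart sequence of Luby, Sinclair and Zuckerman \cite{Luby} and the nested replenishment schedules of Roundy \cite{Roundy}, and the stopping test is a rent-or-buy rule \cite{Karlin}. Combining a quantile function and an inverse mixing rate in one integral follows Doukhan, Massart and Rio \cite{DMR}, who used a different integral for the central limit theorem.

Sec.~\ref{sec:model} describes the model. Sec.~\ref{sec:analysis} proves the matching bounds, shows the limits of earliest $k$ and of schemes without feedback, and treats a source that keeps old updates in service. Sec.~\ref{sec:eval} evaluates the results for specific distributions, and Sec.~\ref{sec:conclusion} lists open questions.

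\section{System Model and Metric}\label{sec:model}

A source sends time-stamped updates to nodes $1,\ldots,n$. All service times are at least a known constant $c>0$, which we take as the unit of time. A \emph{network} is an array of random variables $X_i(t)\in[1,\infty)$, indexed by the node $i$ and the slot $t=0,1,\ldots$. The array is not affected by the source. An update launched at a real time $t$ has service time $X_i(\lfloor t\rfloor)$ on link $i$.

A \emph{stopping scheme} launches fresh updates at times $0=T_0<T_1<\cdots$, finitely many in any bounded interval. Each launch terminates the previous update. The interval between two launches is a \emph{round}. Node $i$ receives an update at the end of its service time, provided that this time does not exceed the length of the round, and it acknowledges instantly. Idling need not be considered, since continuing to transmit cannot increase any age. A scheme is \emph{causal} if it uses only past acknowledgements and its own randomness.

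The age $\age_i(t)$ is $t$ minus the largest time stamp that node $i$ has received by time $t$. Every node starts with time stamp $0$. For a horizon $H\geq1$, the total area under the age curves and the average age are
\begin{equation}
J(H)=\sum_{i=1}^n\int_0^H\age_i(t)\,dt,\qquad
\age=\limsup_{H\to\infty}\frac{\E J(H)}{nH}.
\end{equation}
No age is smaller than the time since the last launch. Hence, if $Y$ ranges over the round lengths truncated at $H$,
\begin{equation}
J(H)\geq\frac n2\sum Y^2. \label{eq:rounds}
\end{equation}

Let $F$ be a distribution on $[1,\infty)$ with tail $\Fb=1-F$, and let $\mu:\{1,2,\ldots\}\to[0,1]$ be nonincreasing. Write $\mathcal G_t$ for the $\sigma$-field generated by the service times of all links in slots up to $t$. The class $\cls_n(F,\mu)$ consists of the networks that satisfy
\begin{align}
\Pr[X_i(t)>x]&\leq\Fb(x), \label{eq:tail}\\
\Pr[A\cap\{X_i(t)>x\}]&\leq\Pr[A]\,\Fb(x)+\mu(\tau) \label{eq:memory}
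\end{align}
for all $i$, $t$, $x$, all $1\leq\tau\leq t$ and all $A\in\mathcal G_{t-\tau}$. We assume neither stationarity nor independence between links.

The i.i.d.\ model of \cite{Zhong} satisfies these conditions with $\mu\equiv0$, while $\mu\equiv1$ allows arbitrary dependence. Given \eqref{eq:tail}, condition \eqref{eq:memory} holds whenever the strong mixing coefficients of the array are at most $\mu(\tau)$. For independent links, it suffices that each link has this property.

We denote the smallest age that can be guaranteed on the class by
\[
\age_n^*(F,\mu)=\inf_{\text{causal schemes}}\ \sup_{\cls_n(F,\mu)}\ \age,
\]
and call the pair $(F,\mu)$ \emph{scalable} if $\sup_n\age_n^*(F,\mu)<\infty$.

\section{Age Analysis}\label{sec:analysis}

\subsection{Quantile and Memory Notation}

For $0<u<1$, let $Q(u)=\min\{x:\Fb(x)\leq u\}$ and $M(u)=\min\{\tau\geq1:\mu(\tau)\leq u\}$, with $\min\emptyset=\infty$. Both are nonincreasing and at least $1$, and
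\begin{equation}
Q(u)>x\iff u<\Fb(x),\qquad M(u)>\tau\iff u<\mu(\tau). \label{eq:inverse}
\end{equation}
For $n\in\{1,2,\ldots,\infty\}$, define
\begin{equation}
R_n(u)=\frac{Q(u)}{\sqrt{\max\{u,1/n\}}},\qquad
h_n(u)=\min\{M(u),R_n(u)\},\qquad
\Lambda_n=\int_0^1h_n(u)\,du. \label{eq:Lambda}
\end{equation}
The functions $R_n$ and $h_n$ are finite, nonincreasing and at least $1$. As $n$ grows, $\Lambda_n$ increases to $\Lambda_\infty$, which is the integral in \eqref{eq:criterion}.

We write $u_\ell=4^{-\ell}$. Every nonincreasing $g\geq0$ on $(0,1)$ satisfies
\begin{equation}
\frac34\sum_{\ell\geq1}u_\ell\,g(u_\ell)\leq\int_0^1g(u)\,du\leq3\sum_{\ell\geq1}u_\ell\,g(u_\ell). \label{eq:sum}
\end{equation}
A power of two always means one of $1,2,4,\ldots$.

\subsection{Stopping at a Sliding Threshold}

For an integer $t\geq1$, let $L(t)$ be the largest power of two that divides $t$. The \emph{sliding threshold} scheme launches updates only at integer times. Its first round has length $Y(0)=1$. At a launch time $t\geq1$, it calls node $i$ \emph{stale} if $\age_i(t)\geq L(t)$. The round then lasts
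\begin{equation}
Y(t)=\min\Bigl\{s\in\{1,2,\ldots\}:\ \#\{\text{stale } i: X_i(t)>s\}\leq n\Bigl(\frac{s}{L(t)}\Bigr)^2\Bigr\}. \label{eq:rule}
\end{equation}
The count in \eqref{eq:rule} is the number of stale nodes that have not acknowledged after $s$ slots, so the scheme is causal. Note that $Y(t)\leq L(t)$. We set $Y(t)=0$ if $t$ is not a launch time.

We first show that for this scheme the lower bound \eqref{eq:rounds} can essentially be reversed.

\begin{lemma}\label{lem:area}
On every sample path, $J(H)\leq75\,n\sum_{t<H}Y(t)^2$.
\end{lemma}
\begin{proof}
Let $H'$ be the first launch time with $H'\geq H$, and put $S=\sum_{t<H}Y(t)^2$. Round lengths are integers, so $H'\leq S$.

For each node, cut $[0,H']$ at the launch times of the updates that the node receives, and call the pieces \emph{gaps}. During a gap, the age is the time since the gap began, plus the length $g'$ of the previous gap until the new update arrives. That arrival occurs within the first round of the gap. If this round has length $Y$ and the gap has length $g$, the area over the gap is at most $g^2/2+g'Y\leq(g^2+g'^2+Y^2)/2$. Summing over gaps and nodes,
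\begin{equation}
J(H)\leq\sum_{\text{gaps}}g^2+\frac{nS}{2}. \label{eq:gaps}
\end{equation}
Gaps with $g\leq2$ contribute at most $2nH'\leq2nS$ to the sum.

Consider a gap $[\sigma,\sigma+g)$ of node $i$ with $g\geq3$. Let $L$ be the largest power of two with $3L\leq g$, so that $g^2\leq36L^2$. The interval $[\sigma+L,\sigma+3L)$ contains an odd multiple $t$ of $L$. This $t$ lies in the interior of the gap and has $L(t)=L$. We charge $L^2$ to a round as follows.

If $t$ is a launch time, we charge the round that starts at $t$. Node $i$ is stale at $t$, because $\age_i(t)\geq t-\sigma\geq L$, and it does not receive this update. By \eqref{eq:rule} there are at most $nY(t)^2/L^2$ such nodes, so these charges total at most $nY(t)^2$.

Otherwise $t'<t<t'+Y(t')$ for a launch time $t'\geq1$, and we charge the round that starts at $t'$. Since $t-t'<Y(t')\leq L(t')$, we have $L=L(t-t')<Y(t')$. Each node has only one gap containing this round, so these charges total at most $nY(t')^2$.

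The sum of all charges is at most $2nS$. Gaps with $g\geq3$ therefore contribute at most $72nS$ to \eqref{eq:gaps}, and the lemma follows.
\end{proof}

To use the memory bound, we replace staleness by an event that is decided well before the launch. For $L=L(t)\geq2$, let
\[
A_i(t)=\{\age_i(t-L/2)\geq L/2\}.
\]
This event occurs whenever node $i$ is stale at $t$. It belongs to $\mathcal G_{t-L/2}$, because the scheme is causal and deterministic.

\begin{lemma}\label{lem:stale}
On every sample path,
\[
\sum_{i=1}^n\ \sum_{\substack{1\leq t<H\\ L(t)\geq2}}L(t)^2\,\ind_{A_i(t)}\leq16J(H).
\]
\end{lemma}
\begin{proof}
Fix $i$. Call a dyadic interval $[a,a+w]\subseteq[0,H]$ empty if $\age_i(a+w)\geq w$. Then $\age_i(x)\geq x-a$ on the interval, so the area over it is at least $w^2/2$. Maximal empty intervals have disjoint interiors, and the squared lengths of all dyadic subintervals of an interval of length $w$ sum to at most $2w^2$. Hence the squared lengths of all empty intervals sum to at most $4\int_0^H\age_i$. The event $A_i(t)$ says that the dyadic interval $[t-L(t),t-L(t)/2]$ is empty, and distinct $t$ give distinct intervals.
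\end{proof}

Next we bound the length of a single round. Fix
\[
\delta=10^{-4},\qquad m=Q(\delta),\qquad W_L=\int_0^{\mu(L/2)}\min\{R_n(u),L\}^2\,du .
\]

\begin{lemma}\label{lem:round}
For every network in $\cls_n(F,\mu)$ and every $t$ with $L=L(t)\geq2$,
\[
\E[Y(t)^2]\leq4m^2+8W_L+\frac{4\delta L^2}{n}\sum_{i=1}^n\Pr[A_i(t)].
\]
\end{lemma}
\begin{proof}
We omit the argument $t$. Let $y=\max\{m,\sqrt{W_L}\}\geq1$ and $f(x)=\ind\{x>y\}\min\{x^2,L^2/n\}$. We claim that
\begin{equation}
Y^2\leq4y^2+4\sum_{i=1}^n\ind_{A_i}f(X_i). \label{eq:Ybound}
\end{equation}
This is clear if $Y<y+1$. Otherwise $s=Y-1\geq y$ fails the test in \eqref{eq:rule}. The number of stale nodes with $X_i>s$ then exceeds $ns^2/L^2$, and in particular is at least $1$. Each of them contributes at least $\min\{s^2,L^2/n\}$, so the sum is at least $s^2\geq Y^2/4$. This proves \eqref{eq:Ybound}.

For $x\geq y$ we have $\Fb(x)\leq\delta$, so \eqref{eq:tail} and \eqref{eq:memory} give
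\[
\Pr[A_i\cap\{X_i>x\}]\leq\delta\Pr[A_i]+\min\{\Fb(x),\mu(L/2)\}.
\]
By \eqref{eq:inverse}, the minimum is the length of the set $\{u\in(0,\mu(L/2)):Q(u)>x\}$. For $0\leq v<L^2/n$, the inequality $f(z)>v$ is equivalent to $z>\max\{y,\sqrt v\}$. Taking $x=\max\{y,\sqrt v\}$, integrating over $v$ and summing over $i$, we obtain
\begin{equation}
\sum_{i=1}^n\E[\ind_{A_i}f(X_i)]\leq\frac{\delta L^2}{n}\sum_{i=1}^n\Pr[A_i]+\int_0^{\mu(L/2)}n f(Q(u))\,du. \label{eq:fbound}
\end{equation}

It remains to show that the last integral is at most $W_L$. Its integrand is $\min\{nQ(u)^2,L^2\}$ when $Q(u)>y$, and zero otherwise. For $u\leq1/n$ we have $nQ(u)^2=R_n(u)^2$. For $1/n<u<\mu(L/2)$ with $Q(u)>y$, monotonicity of $R_n$ gives
\[
Q(u)^2>W_L\geq u\min\{R_n(u),L\}^2=\min\{Q(u)^2,uL^2\}.
\]
This forces $Q(u)^2>uL^2$, that is, $R_n(u)>L$. In both cases the integrand is at most $\min\{R_n(u),L\}^2$, as required. The lemma now follows from \eqref{eq:Ybound}, \eqref{eq:fbound} and $y^2\leq m^2+W_L$.
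\end{proof}

Together, the three lemmas bound the expected area by a fraction of itself plus a term that depends only on the class.

\begin{theorem}\label{thm:upper}
For every $F$, $\mu$ and $n$, every network in $\cls_n(F,\mu)$ and every $H\geq1$, the sliding threshold scheme satisfies
\[
\frac{\E J(H)}{nH}\leq4800\,\Lambda_n+1650\,Q(10^{-4}).
\]
\end{theorem}
\begin{proof}
Sums over $L$ run over powers of two. By \eqref{eq:inverse}, $u<\mu(L/2)$ if and only if $L<2M(u)$. For $M,R\geq1$ we have $\sum_{L<2M}L\leq4M$ and $\sum_L\min\{R,L\}^2/L\leq4R$. Therefore
\[
\sum_{L\geq2}\frac{W_L}{L}=\int_0^1\sum_{2\leq L<2M(u)}\frac{\min\{R_n(u),L\}^2}{L}\,du\leq4\Lambda_n .
\]
At most $H/L$ positive integers $t<H$ have $L(t)=L$. We use $Y(t)\leq L$ when $L\leq m$, and Lemmas \ref{lem:round} and \ref{lem:stale} when $L>m$. This gives
\begin{align*}
\E\sum_{t<H}Y(t)^2
&\leq1+H\sum_{L\leq m}L+H\sum_{L>m}\frac{4m^2+8W_L}{L}+\frac{64\delta}{n}\E J(H)\\
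&\leq H(11m+32\Lambda_n)+\frac{64\delta}{n}\E J(H).
\end{align*}
By Lemma \ref{lem:area},
\[
\E J(H)\leq75nH(11m+32\Lambda_n)+0.48\,\E J(H).
\]
Since $J(H)\leq nH^2/2$ is bounded, the last term can be moved to the left.
\end{proof}

We stress that $F$, $\mu$ and $\delta$ appear only in the analysis. The scheme \eqref{eq:rule} is the same for all networks with $n$ nodes.

\subsection{Lower Bound for All Stopping Schemes}

The converse uses links whose rarer slowdowns are both more severe and longer lasting. Let $x_\ell=Q(u_\ell)$ for $\ell\geq1$, and let $C_1\leq C_2\leq\cdots$ be powers of two with $C_\ell\leq M(u_\ell)$.

A \emph{layered link} has one layer for each $\ell$. Layer $\ell$ divides time into the blocks $[jC_\ell,(j+1)C_\ell)$, $j\geq0$. Each of them is \emph{on} with probability $3u_\ell/4$, independently over blocks and layers. Since
\begin{equation}
\sum_{r\geq\ell}\frac{3u_r}{4}=u_\ell, \label{eq:layers}
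\end{equation}
almost surely only finitely many layers are on in each slot. The highest of them is the \emph{top layer}. The service time is $x_\ell$ if the top layer is $\ell$, and $1$ if no layer is on. The probability $p_\ell$ that the top layer is $\ell$ satisfies
\begin{equation}
u_\ell\geq p_\ell\geq\tfrac34u_\ell(1-u_{\ell+1})\geq\tfrac23u_\ell. \label{eq:top}
\end{equation}
The blocks are nested, so whether the top layer is $\ell$ does not change within a block of layer $\ell$.

\begin{lemma}\label{lem:class}
A network of $n$ independent layered links belongs to $\cls_n(F,\mu)$.
\end{lemma}
\begin{proof}
We may assume $x\geq1$. If $X_i(t)>x$, some layer with $x_\ell>x$ is on in slot $t$. Such layers have $u_\ell<\Fb(x)$, so by \eqref{eq:layers} their probabilities of being on sum to at most $\Fb(x)$. This proves \eqref{eq:tail}.

The states in slot $t$ of the layers with $C_\ell\leq\tau$ are independent of $\mathcal G_{t-\tau}$. They contribute at most $\Pr[A]\Fb(x)$ to the left side of \eqref{eq:memory}. The remaining layers have $M(u_\ell)>\tau$, that is, $u_\ell<\mu(\tau)$. By \eqref{eq:layers}, they contribute at most $\mu(\tau)$.
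\end{proof}

\begin{theorem}\label{thm:lower}
Given $F$ and $\mu$, let $C_\ell$ be the largest power of two not exceeding $h_\infty(u_\ell)$. On $n$ independent layered links, every stopping scheme, even one that knows all service times in advance, satisfies
\[
\liminf_{H\to\infty}\frac{\E J(H)}{nH}\geq\frac{\Lambda_n}{144}.
\]
\end{theorem}
\begin{proof}
Let $B_\ell\leq C_\ell$ be the largest power of two not exceeding $h_n(u_\ell)$. Define
\[
q_\ell=\max\{u_\ell,1/n\},\qquad y_\ell=B_\ell\sqrt{q_\ell},\qquad z_\ell=\max_{r\leq\ell}y_r,\qquad d_\ell=z_\ell-z_{\ell-1},
\]
with $z_0=0$. Since $y_\ell\leq x_\ell$ and $x_\ell$ is nondecreasing, we have $z_\ell\leq x_\ell$. Also $0\leq d_\ell\leq y_\ell$ and $z_\ell^2-z_{\ell-1}^2\geq d_\ell y_\ell$.

An \emph{$\ell$-cell} is an interval $I=[jB_\ell,(j+1)B_\ell)$ contained in $[0,H]$. Let $N_{\ell,I}$ be the number of nodes whose top layer on $I$ is $\ell$. It is binomial with parameters $n$ and $p_\ell$. We compare $J(H)$ with a quantity that does not depend on the scheme:
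\begin{equation}
Z(H)=\frac12\sum_{\ell\geq1}\ \sum_{\ell\text{-cells }I}\min\bigl\{N_{\ell,I}B_\ell^2,\ n(z_\ell^2-z_{\ell-1}^2)\bigr\}. \label{eq:Z}
\end{equation}

Call an $\ell$-cell \emph{served} if a round launched in it has length at least $x_\ell$ after truncation at $H$. In an unserved cell, the $N_{\ell,I}$ nodes receive no update launched in the cell, so each has area at least $B_\ell^2/2$ over it. A node has only one top layer at a time, so no area is counted twice. Unserved cells therefore contribute at most $J(H)$ to $Z(H)$.

A round of length $Y$ serves at most one cell for each $\ell$, and only if $z_\ell\leq Y$. By telescoping, the cells that it serves contribute at most $nY^2/2$. In view of \eqref{eq:rounds}, served cells also contribute at most $J(H)$. Hence
\begin{equation}
Z(H)\leq2J(H). \label{eq:ZJ}
\end{equation}

We now bound $\E Z(H)$ from below. Since $nd_\ell y_\ell=(d_\ell/y_\ell)B_\ell^2\,nq_\ell$ and $d_\ell\leq y_\ell$, the minimum in \eqref{eq:Z} is at least
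\[
\frac{d_\ell}{y_\ell}B_\ell^2\min\{N,\nu\},\qquad N=N_{\ell,I},\quad \nu=nq_\ell\geq\max\{1,\E N\}.
\]
Using $\min\{N,\nu\}\geq N-N^2/(4\nu)$, the bound $\E[N^2]\leq(1+\E N)\E N$, and \eqref{eq:top},
\[
\E\min\{N,\nu\}\geq\frac{\E N}{2}\geq\frac{nu_\ell}{3}.
\]
There are $\lfloor H/B_\ell\rfloor$ cells for each $\ell$. With $\phi_\ell=u_\ell/\sqrt{q_\ell}$, Fatou's lemma gives
\[
\liminf_{H\to\infty}\frac{\E Z(H)}{nH}\geq\frac16\sum_{\ell\geq1}d_\ell\phi_\ell .
\]
Because $\phi_\ell=\min\{\sqrt{u_\ell},\sqrt n\,u_\ell\}$, we have $\phi_{\ell+1}\leq\phi_\ell/2$. By \eqref{eq:sum},
\[
\frac{\Lambda_n}{6}\leq\sum_\ell u_\ell B_\ell=\sum_\ell\phi_\ell y_\ell\leq\sum_\ell\phi_\ell\sum_{r\leq\ell}d_r\leq2\sum_r d_r\phi_r .
\]
It follows that
\begin{equation}
\liminf_{H\to\infty}\frac{\E Z(H)}{nH}\geq\frac{\Lambda_n}{72}, \label{eq:EZ}
\end{equation}
and \eqref{eq:ZJ} gives the theorem.
\end{proof}

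The link law in Theorem \ref{thm:lower} does not depend on $n$, and the links are independent and identically distributed. Correlation between links thus cannot worsen the order of the worst-case age, and knowledge of the channel cannot improve it.

\begin{corollary}\label{cor:main}
For every $F$, $\mu$ and $n$,
\[
\frac{\Lambda_n}{144}\leq\age_n^*(F,\mu)\leq4800\,\Lambda_n+1650\,Q(10^{-4}).
\]
For fixed $(F,\mu)$, we therefore have $\age_n^*=\Theta(\Lambda_n)$, and the pair is scalable if and only if \eqref{eq:criterion} holds. In particular:
\begin{enumerate}
\item If $\sum_\tau\mu(\tau)<\infty$, then $(F,\mu)$ is scalable for every $F$.
\item If $\mu\equiv1$, then $(F,\mu)$ is scalable if and only if $\int_0^\infty\sqrt{\Fb(x)}\,dx<\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine Theorems \ref{thm:upper} and \ref{thm:lower} with Lemma \ref{lem:class} and $1\leq\Lambda_n\uparrow\Lambda_\infty$. For the special cases, \eqref{eq:inverse} gives
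\[
\int_0^1M(u)\,du=1+\sum_{\tau\geq1}\mu(\tau),\qquad
\int_0^1\frac{Q(u)}{\sqrt u}\,du=2\int_0^\infty\sqrt{\Fb(x)}\,dx,
\]
and $M\equiv\infty$ when $\mu\equiv1$.
\end{proof}

\subsection{Stopping at Earliest $k$ or Without Feedback}

The sliding threshold scheme varies its threshold and listens to acknowledgements. We now show what is lost without either feature. Under earliest $k$ stopping, a round launched in slot $t$ lasts $X_{k:n}(t)$, the $k$-th smallest of $X_1(t),\ldots,X_n(t)$.

\begin{theorem}\label{thm:simple}
(a) Suppose that $F$ has unbounded support and $\sum_\tau\mu(\tau)=\infty$. There is a layered link such that, on $n$ independent copies and for any thresholds $k=k(n)$, the age of earliest $k$ stopping tends to infinity with $n$.

(b) For every $n$ and every possibly randomized causal scheme that ignores acknowledgements, there are an $F$ with $\int_0^\infty\sqrt{\Fb(x)}\,dx\leq2$ and a network in $\cls_n(F,1)$ on which $\age=\infty$.
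\end{theorem}
\begin{proof}
(a) Let $C_\ell$ be the largest power of two not exceeding $\min\{M(u_\ell),4^\ell\}$. Then $\sum_\ell u_\ell C_\ell=\infty$. This is clear if $C_\ell=4^\ell$ infinitely often, and otherwise it follows from \eqref{eq:sum} and $\int_0^1M=\infty$. Also $x_\ell\to\infty$. It suffices to consider subsequences along which $k/n$ converges to some $\alpha$.

If $\alpha<1$, fix $x$ with $\Fb(x)<1-\alpha$. By the law of large numbers, $\Pr[X_{k:n}(t)>x]\to0$, and this probability does not depend on $t$. Consider a block of a fixed layer $\ell$ with $x_\ell>x$. With probability tending to one, all rounds launched in the block last at most $x$, so every node with top layer $\ell$ has area at least $C_\ell^2/2$ over the block. Applying this to finitely many layers at a time, we get
\[
\liminf_{n\to\infty}\age\geq\sum_{\ell:\,x_\ell>x}\frac{p_\ell C_\ell}{2}=\infty .
\]

If $\alpha=1$, fix a positive integer $x$. Since $\Pr[X_i(t)>x]>0$, we have $\Pr[X_{k:n}(t)\leq x]\to0$. With probability tending to one, a given interval of $x$ slots contains at most one launch, and every node then has area at least $x^2/4$ over it. Hence $\liminf_n\age\geq x/4$ for every $x$.

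(b) Let $K_r(H)$ be the number of rounds whose length, truncated at $H$, is at least $2^r$. Its distribution does not depend on the network. If $\E[\sum Y^2]/H$ is unbounded, then \eqref{eq:rounds} gives $\age=\infty$ even when all service times equal $1$. Otherwise, choose a sequence of horizons along which $\E K_r(H)/H$ converges to some $\rho_r$ for every $r\geq1$. Since $\sum_r4^rK_r(H)\leq\frac43\sum Y^2$, Fatou's lemma gives $\sum_r4^r\rho_r<\infty$. Pick $r_1<r_2<\cdots$ with $4^{r_\ell}\rho_{r_\ell}\leq8^{-\ell}$.

Let $F$ put mass $4^{-r_\ell-\ell}$ on $2^{r_\ell}$ and the remaining mass on $1$. Then $\int_0^\infty\sqrt{\Fb}\leq1+\sum_\ell2^{-\ell}=2$. Each link draws one service time from $F$ and keeps it forever. A node with service time $2^r$ receives at most $K_r(H)$ updates by time $H$, so its area is at least $H^2/(2K_r(H)+2)$. By Jensen's inequality,
\[
\age\geq\frac{4^{-r_\ell-\ell}}{2\rho_{r_\ell}}\geq2^{\ell-1}\quad\text{for every }\ell. \qedhere
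\]
\end{proof}

\subsection{Keeping Old Updates in Service}

So far, each launch has ended the previous transmission. A \emph{sharing scheme} may instead divide a unit transmission rate among any number of updates. An update launched at time $t$ reaches node $i$ once it has received $X_i(\lfloor t\rfloor)$ units of service. A long transmission now uses up capacity without blocking fresh updates, and the criterion changes in a simple way.

\begin{theorem}\label{thm:share}
Causal sharing schemes can guarantee an age on $\cls_n(F,\mu)$ that is bounded in $n$ if and only if
\begin{equation}
\int_0^1\min\Bigl\{M(u),\ \sqrt{\frac{Q(u)}{u}}\Bigr\}\,du<\infty. \label{eq:share}
\end{equation}
When \eqref{eq:share} holds, a scheme that knows $F$ and $\mu$ needs no feedback. When it fails, knowing all service times in advance is not enough.
\end{theorem}
\begin{proof}
Suppose that \eqref{eq:share} holds, and denote its integrand by $g$. By \eqref{eq:sum}, $G=\sum_{\ell\geq1}u_\ell g(u_\ell)$ is finite. Let $\mathcal S$ be the set of $\ell\geq1$ with $g(u_\ell)=\sqrt{x_\ell/u_\ell}$. Put
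\[
x_0=Q(1/8),\qquad P_0=\lceil2x_0\rceil,\qquad P_\ell=\lceil2G\,g(u_\ell)\rceil\quad(\ell\in\mathcal S).
\]
For each $\ell\in\{0\}\cup\mathcal S$, stream $\ell$ launches an update at every multiple of $P_\ell$ and serves it at rate $x_\ell/P_\ell$ for one period. Stream $0$ has rate at most $1/2$, and stream $\ell\in\mathcal S$ has rate at most $u_\ell g(u_\ell)/(2G)$. The total rate is therefore at most $1$.

Let $\pi(a)=\sup_{i,t}\Pr[\age_i(t)>a]$. If $\age_i(t)>2P_\ell$, then node $i$ missed the update that stream $\ell$ launched at the deterministic time $s\in(t-2P_\ell,t-P_\ell]$. Thus $\pi(2P_\ell)\leq u_\ell$ for $\ell\in\mathcal S$. Similarly, if $\age_i(t)>a+\tau+2P_0$, the corresponding launch time $s$ of stream $0$ satisfies both $X_i(s)>x_0$ and $\age_i(s-\tau)>a$. The latter event is in $\mathcal G_{s-\tau}$, so \eqref{eq:memory} gives
\[
\pi(a+\tau+2P_0)\leq\frac{\pi(a)}{8}+\mu(\tau).
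\]
Set $a_0=0$. Let $a_\ell-a_{\ell-1}$ equal $2P_\ell$ for $\ell\in\mathcal S$, and $M(u_\ell)+2P_0=g(u_\ell)+2P_0$ otherwise. By induction, $\pi(a_\ell)\leq2u_\ell$ for all $\ell\geq0$. Hence
\[
\E\age_i(t)\leq\sum_{\ell\geq1}2u_{\ell-1}(a_\ell-a_{\ell-1}).
\]
Each increment is at most a constant times $g(u_\ell)$, so the sum is finite. It does not depend on $n$, $i$ or $t$.

For the converse, use the links of Theorem \ref{thm:lower}. Define $h_n'\leq h_n$ and $\Lambda_n'$ as in \eqref{eq:Lambda} with $\sqrt Q$ in place of $Q$, and form $B_\ell$, $z_\ell$ and $Z(H)$ from $h_n'$. The proof of \eqref{eq:EZ} is unchanged and gives the bound $\Lambda_n'/72$. We now have $z_\ell^2\leq x_\ell$.

Call an $\ell$-cell served if an update launched in it receives at least $x_\ell$ units of service by time $H$. Unserved cells contribute at most $J(H)$ to $Z(H)$, as before. An update that receives service $v$ serves at most one cell for each $\ell$, and only if $z_\ell^2\leq v$. These cells contribute at most $nv/2$. The total service is at most $H$, so $Z(H)\leq J(H)+nH/2$ and
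\[
\age\geq\frac{\Lambda_n'}{72}-\frac12 .
\]
As $n\to\infty$, $\Lambda_n'$ increases to the integral in \eqref{eq:share}.
\end{proof}

\section{Evaluation}\label{sec:eval}

We evaluate the bounds analytically for three families of distributions.

Consider first the shifted exponential delay of \cite{Zhong}, with shift $c$ and rate $\lambda$. In the original time unit, $\int_0^\infty\sqrt{\Fb}=c+2/\lambda$ and $Q(10^{-4})\leq c+10/\lambda$. The sliding threshold scheme therefore has age $O(c+1/\lambda)$, with an absolute constant, for every $n$ and every dependence among the delays. By Theorem \ref{thm:simple}(a), earliest $k$ stopping has no such guarantee once the memory bound is not summable.

Next, let $\Fb(x)=(x\log x)^{-2}$ for large $x$. The variance is finite, but $\sqrt{\Fb}$ is not integrable. A finite variance is thus not enough to guarantee bounded age under unrestricted dependence.

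Finally, let $\Fb(x)=x^{-a}$ for $x\geq1$ and $\mu(\tau)=\tau^{-b}$, with $a,b>0$. Table \ref{tab:power} gives the smallest worst-case age in every regime.

\begin{table}[h]
\centering
\caption{Smallest worst-case age for tail exponent $a$ and memory exponent $b$}
\label{tab:power}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|c|c}
Regime & Stopping schemes & Sharing schemes\\ \hline
$a>2$ or $b>1$ & $\Theta(1)$ & $\Theta(1)$\\
$a=2$, $b\leq1$ & $\Theta(\log n)$ & $\Theta(1)$\\
$1<a<2$, $b=1$ & $\Theta(\log n)$ & $\Theta(1)$\\
$1<a<2$, $b<1$ & $\Theta(n^\gamma)$, \ $\gamma=\min\bigl\{\frac1a-\frac12,\ \frac{a(1-b)}{2(a-b)}\bigr\}$ & $\Theta(1)$\\
$a\leq1$, $b\leq1$ & $\infty$ for every $n$ & not bounded in $n$
\end{tabular}
\end{table}

To verify the table, note that $Q(u)=u^{-1/a}$ and that $M(u)=\lceil u^{-1/b}\rceil$ is within a factor $2$ of $u^{-1/b}$. The first and last rows and the last column follow from integrability at $u=0$. For the other entries, suppose that $1<a\leq2$ and $b\leq1$. If $1/b\geq1/a+1/2$, then $h_n=R_n$. Its integral is $\Theta(n^{1/a-1/2})$ for $a<2$ and $\Theta(\log n)$ for $a=2$. Otherwise, $u^{-1/b}$ and $R_n(u)$ cross at
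\[
u^*=n^{-ab/(2(a-b))}\leq1/n .
\]
The integral is then $\Theta\bigl((u^*)^{1-1/b}\bigr)$ for $b<1$ and $\Theta(\log n)$ for $b=1$.

For example, fix $a=3/2$. The age under the best stopping scheme is bounded for $b=1.1$, grows as $n^{1/8}$ for $b=0.9$, and grows as $n^{1/6}$ for $b=0.5$. Sharing the transmitter removes the growth in the last two cases.

\section{Conclusion and Future Work}\label{sec:conclusion}

We have determined the order in $n$ of the smallest multicast age that can be guaranteed from a bound on the delay tail and a bound on the channel memory. The bounded age found in \cite{Zhong} extends to every tail when the memory is summable, and to every memory when the square root of the tail is integrable. Condition \eqref{eq:criterion} gives the exact boundary. A deterministic scheme with a sliding acknowledgement threshold attains the optimal order without knowing either bound.

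Our constants are large and have not been optimized, so the results do not show that this scheme beats a tuned earliest $k$ scheme on i.i.d.\ links. The converse concerns the worst network in a class, and a particular network may allow a smaller age. A criterion for each individual link process remains open. So do the effect of delayed acknowledgements and the existence of a sharing scheme that attains \eqref{eq:share} without knowing $F$ and $\mu$.

\end{document}
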